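# Distributed Graph Augmentation to Strong Connectivity with α+β−1 Long-Range Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus and distributed optimization usually require a strongly connected communication network. A weakly connected network with $\alpha$ source components and $\beta$ target components can be made strongly connected with $\max\{\alpha,\beta\}$ new edges. Agents that know only their neighbors may need further long-range links to find these edges. We give a deterministic protocol that finds a minimum augmentation and opens at most $\alpha+\beta-1$ long-range links in total, including those it keeps. It requires unique identifiers and reliable, order-preserving channels with no limit on message size, but no clock. With $n$ agents, it takes $\mathcal O(n)$ communication steps and $\mathcal O(n^2)$ word and table operations per agent. The protocol of Ramos, Poças and Pequito has a stated bound of $\mathcal O(n|\mathcal E|\min\{\alpha,\beta\})$ operations per agent and can open $\alpha\beta$ links. We also prove that, for every $\alpha,\beta\ge1$, deterministic protocols with no prior knowledge of the network size need $\alpha+\beta-1$ links in the worst case, even if they are synchronous.

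## I. Introduction

Many methods for coordination and distributed optimization assume that information can travel from every agent to every other [1]. When this fails, one would like to repair the network with as few new edges as possible. With a global view of the network, this takes linear time by the method of Eswaran and Tarjan [2], as corrected by Raghavan [3]. Parallel algorithms are also known [4].

In the distributed setting, the works [5], [6] compute and classify strongly connected components. Atman and Gusrialdi [7] add links until the network is strongly connected, without minimizing their number. In [8], they follow such a stage by electing a leader, which computes a minimum augmentation. Related problems include resource discovery, which takes $\mathcal O(\log n)$ steps when agents contact one another freely [9], and the reconfiguration of undirected networks with few edge activations [10].

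The closest work is that of Ramos, Poças and Pequito [11]. Their synchronous protocol builds an augmentation through rounds of proposals between sources and targets. Its stated cost is $\mathcal O(n|\mathcal E|\min\{\alpha,\beta\})$ operations per agent, which can be of order $n^4$. Although its purpose is to avoid long-range communication, each target contacts every source that reaches it, so $\alpha\beta$ long-range links may carry messages. Moreover, the protocol as stated can return a non-minimum augmentation (Section IV).

In this paper, we count every long-range link that is ever opened, and we determine the optimal worst-case count for deterministic protocols. In the model of Section II, we prove the following.

- A minimum augmentation can be found asynchronously with at most $\alpha+\beta-1$ links (Theorem 1).
- The same protocol takes $\mathcal O(n)$ steps, sends $\mathcal O(n)$ words per channel, and performs $\mathcal O(n^2)$ operations per agent (Theorem 2).
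- For no pair $\alpha,\beta\ge1$ can a deterministic protocol guarantee fewer links. Any such protocol that attains this link bound needs $\Omega(n)$ steps in the worst case (Theorem 3 and Corollary 1).

Several ingredients are classical. Merging clusters along directed cycles goes back to Gafni and Afek [12], and measuring progress by the doubling of fragments is familiar from [13]. We also use pulse synchronization [14] and causal order [15]. Linking targets back to sources comes from [2], [7], [11]. As in [8], one agent performs the last computation, here from a summary of $\mathcal O(n)$ words. The main new element is a rule that charges each repeated link from a target to a different source, so that this last computation can reuse enough of the links already opened.

## II. Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected digraph on $n$ agents. An edge $(u,v)$ carries messages from $u$ to $v$ only. We write $\mathcal N_u^{\rm out}$ for the out-neighbors of $u$, $\delta_u$ for its total degree, and $A(u)$ for the agents that reach $u$ in $\mathcal G$, including $u$.

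A set is *closed* in a digraph if no edge leaves it. A strongly connected component (SCC) of $\mathcal G$ is an *s-SCC* if no edge enters it, and a *t-SCC* if it is closed. The smallest agent of an s-SCC is a *source*, and that of a t-SCC is a *target*. There are $\alpha$ sources and $\beta$ targets, and we set $\gamma=\max\{\alpha,\beta\}$. We suppose that $\mathcal G$ is not strongly connected. Our protocol detects the opposite case without opening a link.

**MCDAP** (minimum cardinality digraph augmentation problem [11]). *Find a smallest $\mathcal E^*\subseteq\mathcal V\times\mathcal V$ such that $\mathcal G+\mathcal E^*$ is strongly connected.*

**Assumption 1.** Agents have distinct integer identifiers (IDs), each occupying one word.

**Assumption 2.** Initially, an agent knows its own ID and those of its in- and out-neighbors, and nothing else about $\mathcal G$. In particular, it knows no bound on $n$.

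**Assumption 3.** An agent $u$ can *open* a one-way long-range *link* $(u,v)\notin\mathcal E$ exactly when it knows the ID of $v$. New IDs are learned only through messages from agents that know them. Each edge of $\mathcal E^*$ must be opened by its tail.

The edges of $\mathcal E$ and the opened links are called *channels*.

**Assumption 4.** All agents start at time $0$. Channels are reliable and preserve order. A message of any size arrives within one time unit, called a *step*. Local computation is counted separately from steps.

Our protocol does not measure time, so Assumption 4 relaxes the synchrony assumed in [11]. As in the analysis of [11], accessing a set or table indexed by IDs counts as one operation. Implementing these by balanced search trees would add a factor $\log n$.

## III. Distributed Graph Augmentation with α+β−1 Long-Range Links

We first recall the centralized result and describe the protocol. We then prove its soundness (Theorem 1), its complexity (Theorem 2), and the lower bound (Theorem 3).

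**Lemma 1** ([2], [3]). *Suppose a digraph is not strongly connected, has $p$ SCCs with no entering edge, and has $q$ closed SCCs. Then the minimum number of new edges that make it strongly connected is $\max\{p,q\}$, and such edges can be found in linear time.*

Agents *order* links, which their tails open when they learn of the order. Let $\mathcal K$ denote $\mathcal G$ together with all links ordered so far.

**Algorithm 1.** Every agent runs Phase 1 and then Phase 2. When the smallest target of a closed SCC of $\mathcal K$ recognizes that component, it runs Phase 3. There it either orders one link and returns to Phase 2, or it finishes the protocol with Phase 4.

Phase 1 uses *floods*, in which each agent $u$ collects one item from every member of $A(u)$. In pulse $1$, it sends its own item to its out-neighbors. After receiving pulse $k$ from all in-neighbors that have not stopped, it sends the newly learned items as pulse $k+1$. It stops after sending an empty pulse. By induction, pulse $k+1$ contains exactly the items of the agents whose distance to $u$ is $k$. Thus a flood takes at most $n$ steps, and each item crosses each edge at most once.

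> **Phase 1: Classification (by agent $u$)**
>
> 1. Flood IDs to obtain $A(u)$.
> 2. Flood the numbers $|A(v)|$. Set $S(u)=\{v\in A(u):|A(v)|=|A(u)|\}$. Let $\lambda(u)$ be the $v\in A(u)$ that minimizes $(|A(v)|,v)$ lexicographically.
> 3. Flood the bits stating whether $\mathcal N_v^{\rm out}\subseteq S(v)$. These determine whether $S(u)$ is closed, and hence whether $u$ is a target.
> 4. If $S(u)$ is closed and equals $A(u)$, halt: $\mathcal G$ is strongly connected.

Since $v\in A(u)$ implies $A(v)\subseteq A(u)$, the set $S(u)$ is the SCC of $u$, and $\lambda(u)$ is a source that reaches $u$. Messages that arrive before their flood or phase begins are buffered.

In Phase 2, agent $u$ maintains:

- a set $H_u$ of agents it has heard from, with a tree $T_u$ on this set directed toward $u$;
- a partial map $\sigma_u$ from agents to sources that reach them;
- a list of unordered pairs of agents, whose connected components are called *classes*;
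- a set $D_u$ of *settled* agents, each tagged with whether it is a target;
- a set of *records* produced in Phase 3.

An agent in no pair forms a class by itself. A pair is stored only if it joins two different classes.

> **Phase 2: Propagation (by agent $u$)**
>
> Start with $H_u=\{u\}$ and $\sigma_u(v)=\lambda(u)$ for $v\in\{u\}\cup\mathcal N_u^{\rm out}$. Everything else is empty. Run lines 4–7 once. Then run lines 1–7 atomically on each message, with sender $y$.
>
> 1. If $y\notin H_u$, add $y$ to $H_u$ and $(y,u)$ to $T_u$.
> 2. For each received tree edge $(v,w)$ with $v\notin H_u$, add $v$ to $H_u$ and $(v,w)$ to $T_u$.
> 3. Copy the received values of $\sigma$ where $\sigma_u$ is undefined. Add the received pairs, settled agents and records.
> 4. If $u\notin D_u$ and $A(u)\cup\mathcal N_u^{\rm out}\subseteq H_u$, add $u$ to $D_u$ and add the pairs $\{u,v\}$ for $v\in\mathcal N_u^{\rm out}$.
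> 5. If the class $Z$ of $u$ is contained in $D_u$ and $u$ is its smallest target, run Phase 3 on $Z$.
> 6. Open every link with tail $u$ that is ordered in a known record.
> 7. On each outgoing channel, send in one message all stored items not yet sent on it, if there are any.

A run of Phase 3 is a *decision*. Its set $Z$ is a *cluster*, and the deciding agent is its *leader*. The *children* of $Z$ are the maximal earlier clusters contained in $Z$. A decision may mark a source as *spent* and a link as *released*. These marks are only bookkeeping, and a released link continues to carry messages.

> **Phase 3: Decision on $Z$ (by its leader $x$)**
>
> 1. If $Z$ has no children, set $d(Z)=x$ and go to line 7.
> 2. Let $C_0$ be the child containing $x$. For $y\in Z$, let $\varphi(y)$ be the first child met by the path of $T_x$ from $y$ to $x$.
> 3. Form the *entries* $(z,z)$ for all unspent sources $z\in Z$. If some edge $(a,b)$ of $T_x$ enters $Z$, also form the entry $(\sigma_x(a),b)$ for one such edge.
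> 4. If every entry $(z,b)$ has $z=s(\varphi(b))$, declare the decision *exceptional* and go to Phase 4.
> 5. Choose an entry $(z,b)$ with $z\ne s(\varphi(b))$. Set $C^+=\varphi(b)$ and mark $s(C^+)$ as spent.
> 6. Set $C^-=C_0$ if $C^+\ne C_0$, and $C^-=\varphi(v(C_0))$ otherwise. Release $\ell(C^-)$ and set $d(Z)=d(C^-)$.
> 7. If $\operatorname{dom}\sigma_x\subseteq H_x$, go to Phase 4.
> 8. Choose $v(Z)\in\operatorname{dom}\sigma_x\setminus H_x$ and set $s(Z)=\sigma_x(v(Z))$. Order the link $\ell(Z)=(d(Z),s(Z))$ and add the pair $\{x,s(Z)\}$.

On leaving Phase 3, the leader stores the record of $Z$. It contains the choices just made, the names of the children, and the members of $Z$ outside the children with their outgoing edges in $T_x$. A cluster is named by its leader and a counter. A decision that goes to Phase 4 is *final*.

The final leader $x$ forms a digraph $\mathcal F$, called the *skeleton*. Its edges are:

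- the recorded tree edges and the chosen entries $(z,b)$;
- the pairs $(s(C),v(C))$ of all non-final clusters;
- the pairs $(\sigma_x(v),v)$;
- the edges of $T_x$ whose tails lie in no cluster.

> **Phase 4: Completion (by the final leader $x$)**
>
> 1. Let $P$ be the set of unreleased ordered links and $U$ the set of unspent sources.
> 2. If the decision is exceptional, set $\mathcal E^*=P$ and go to line 5.
> 3. Find a spanning forest of $\mathcal F+P$ directed away from the roots $U$. Let $B$ consist of its links, together with enough other links of $P$ that $|B|=\gamma-|U|$.
> 4. Compute a minimum augmentation $N$ of $\mathcal F+B$ by Lemma 1, and set $\mathcal E^*=B\cup N$.
> 5. Broadcast $\mathcal E^*$. On first learning it, each agent opens its links in $\mathcal E^*$, forwards it on its edges in $\mathcal E\cup\mathcal E^*$, closes its other links, and halts.

We now analyze the protocol. An *event* is an atomic update of Phase 2, including any decision made during it. Simultaneous events are ordered arbitrarily, respecting causality. An event $f$ *follows* $e$ if a chain of Phase 2 messages and successive local events leads from $e$ to $f$. Induction over events gives three facts.

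**(F1)** If $f$ follows $e$, then $H$, $D$, $\operatorname{dom}\sigma$ and the records at $f$ contain those at $e$, and every class at $e$ lies within a class at $f$. Each event follows the creation of every item it holds, and it follows some event at each member of its set $H$.

**(F2)** The tree $T_u$ spans $H_u$, is directed toward $u$, and consists of channels. Indeed, from a newly added agent one follows the sender's tree until meeting an agent already in $H_u$.

**(F3)** A value $\sigma(v)=s$ is a source that reaches, in $\mathcal G$, both $v$ and the agent that created the value.

All members of a cluster $Z$ are settled. By (F1), $Z$ is therefore closed in $\mathcal G$, and its leader has heard from all of $A(y)$ for every $y\in Z$. For a non-final cluster, this gives

$$v(Z)\text{ reaches no member of }Z\text{ in }\mathcal G,\qquad s(Z)\notin Z.\tag{1}$$

**Lemma 2.** *Every cluster $Z$ has the following properties.*

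*(a) At the start of its decision, $Z$ is a closed SCC of $\mathcal K$. Each earlier cluster is disjoint from $Z$ or properly contained in it.*

*(b) The decision on $Z$ follows the decisions on all earlier clusters contained in $Z$.*

*(c) An event outside $Z$ that follows an event inside $Z$ also follows the decision on $Z$.*

*(d) No ordered link enters $Z$.*

*Proof.* We prove (a) and (b) by induction over decisions. The argument does not use the choices made in the current decision.

First, (a) and (b) for the decisions made so far imply (c) for the clusters and events so far. A chain leaving a cluster $C$ uses a channel that was absent from $\mathcal K$ when the decision on $C$ started. This channel is $\ell(C')$, where $C'$ is $C$ or a later cluster. As $C'$ meets $C$, it contains $C$. The link was opened after its tail obtained the record of $C'$, so (b) gives the claim.

Next, every class lies within an SCC of $\mathcal K$. For a pair $\{u,v\}$ added in Phase 2, $(u,v)$ is an edge and $v\in H_u$. For a pair added by the leader $y$ of $C$, the agent $y$ reaches $s(C)$ through $d(C)$, and $s(C)$ reaches $y$ by (F3) and (F1).

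Now let $x$ decide on $Z$, and let $C\subseteq Z$ be an earlier cluster. If $x\in C$, then $x$ is the smallest target of $C$ and made that decision itself. Otherwise (c) applies to $C$, since $C\subseteq H_x$. This proves (b). By (F1) and (1), it follows that $s(C)\in Z\setminus C$.

Suppose that some link leaves $Z$, and let $\ell(C)$ be the first one ordered. When the decision on $C$ started, $Z$ was closed, and $C$ was strongly connected and met $Z$. Hence $C\subseteq Z$ and $s(C)\in Z$, a contradiction. Thus $Z$ is closed and lies within an SCC, so it is a closed SCC. Earlier clusters are strongly connected, which gives the rest of (a).

Finally, suppose that $\ell(C)$ enters $Z$. By (1), neither of $C$ and $Z$ contains the other, so they are disjoint. As $Z$ is closed in $\mathcal G$, (F3) shows that $v(C)\in Z$ and that the value $\sigma(v(C))=s(C)$ was created inside $Z$. By (c), the decision on $C$ follows that on $Z$. Its leader had therefore heard from $v(C)$, contrary to line 8 of Phase 3. ∎

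We will use three consequences of Lemma 2(a).

- A closed SCC of $\mathcal K$ remains one until it is decided. Hence childless clusters are t-SCCs, and every target of any other cluster lies in one of its children.
- Until a larger cluster contains a non-final cluster $C$, the only edge of $\mathcal K$ leaving $C$ is $\ell(C)$.
- An agent has no outgoing link before it belongs to a cluster. Together with (F3), this shows that every edge of $\mathcal F$ represents a path of $\mathcal G$; for the chosen entries, this also uses Lemma 2(d).

**Lemma 3.** *Phase 3 is well defined. In an exceptional decision, $Z=\mathcal V$, exactly one source is unspent, and it is the head of every child's link. In any other decision with children, $z$ and $s(C^+)$ are distinct, previously unspent sources, and $C^-\ne C^+$.*

*Proof.* The leader holds the records of all clusters inside $Z$, by Lemma 2(b). It recognizes sources by $\sigma_x(z)=z$. A spent source lies in the cluster that spent it, so the leader knows which sources of $Z$ are spent.

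The target $x$ lies in a child, so $\varphi$ is defined. The tree path from $y$ to $\varphi(y)$ uses only edges of $\mathcal G$. We have $v(C_0)\in Z$ because $Z$ is closed, and (1) gives $\varphi(v(C_0))\ne C_0$. Thus $C^-\ne C^+$. By (1) and Lemma 2(d), the head of a child's link lies in $Z$ but in no child, so it is unspent.

Suppose that $Z\ne\mathcal V$. By weak connectivity, an edge of $\mathcal G$ enters $Z$, and its tail belongs to $H_x$. Hence some edge $(a,b)$ of $T_x$ enters $Z$. By Lemma 2(d), any such edge belongs to $\mathcal G$. The source $z=\sigma_x(a)$ lies outside $Z$, since $Z$ is closed. It lies in no earlier cluster, since that cluster would contain $b$ and so be contained in $Z$. Thus $z$ is unspent and differs from $s(\varphi(b))\in Z$, and the decision is not exceptional.

In an exceptional decision, therefore, $Z=\mathcal V$, and every unspent source $z$ satisfies $s(\varphi(z))=z$. If $\varphi(z)\ne C_0$, the tree path from $z$ would leave $\varphi(z)$ by its link and return to $z$, which is impossible. Hence $z=s(C_0)$. ∎

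**Lemma 4.** *At the first final decision, $H_x=\mathcal V$, every t-SCC is a cluster, and $x$ holds all records. No further decision occurs.*

*Proof.* In the exceptional case, $H_x\supseteq Z=\mathcal V$. Otherwise, let $u\in H_x$. By (F1), $\mathcal N_u^{\rm out}\subseteq\operatorname{dom}\sigma_x\subseteq H_x$.

Consider also a message chain from $u$ to $x$. If it uses no link, then $A(u)\subseteq A(x)\subseteq H_x$. If its first link is $\ell(C)$, then $A(u)\subseteq A(d(C))$. The leader of $C$ had heard from this whole set, and the final decision follows the decision on $C$, so again $A(u)\subseteq H_x$. Thus no edge of $\mathcal G$ enters or leaves $H_x$, and $H_x=\mathcal V$.

Lemma 2(b),(c) now show that $x$ holds all records. Every agent reaches $x$ in $\mathcal K$, so the final cluster is the only closed SCC. Hence every t-SCC has been decided. A next decision could only be on the final cluster, whose leader halts. ∎

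In particular, the final leader knows $\alpha$, $\beta$ and $\gamma$. The next result describes what the unreleased links achieve.

**Proposition 1.** *At the final decision, on a cluster $Z^*$, the following hold.*

*(a) Every agent is reachable from $U$ in $\mathcal F+P$.*

*(b) If the decision is not exceptional, every agent reaches $t^*=d(Z^*)$ in $\mathcal F+P$. The tails of the links in $P$ are the targets other than $t^*$, each occurring once.*

*(c) If the decision is exceptional, then $|P|=\beta$ and $\mathcal G+P$ is strongly connected.*

*Proof.* Let $P(Z)$ consist of the unreleased links ordered by clusters properly inside $Z$. Only the parent of $C$ can release $\ell(C)$, so $P(Z)$ is fixed once $Z$ is decided. We claim that every non-exceptional cluster satisfies:

$(*)$ Every member of $Z$ reaches $d(Z)$ in $\mathcal F+P(Z)$. The tails of $P(Z)$ are the targets of $Z$ other than $d(Z)$, each occurring once.

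For a childless cluster, the recorded tree proves this. Otherwise, assume $(*)$ for the children, and let $P'=P(Z)\cup\{\ell(C^-)\}$. Each target of $Z$ is the tail of exactly one link of $P'$, which proves the claim about tails.

Follow the leader's tree from any member of $Z$. Whenever the path enters a child $C\ne C_0$, it leaves by $\ell(C)$. Replace the part inside $C$ by a path to $d(C)$ given by $(*)$. On entering $C_0$, continue to $d(C_0)$ in the same way. Thus all of $Z$ reaches $d(C_0)$ in $\mathcal F+P'$.

If $C^-\ne C_0$, continue through $\ell(C_0)$, the edge $(s(C_0),v(C_0))$, and the recorded tree path into $C^-$, and then go to $d(C^-)$. In both cases all of $Z$ reaches $d(Z)$. A path stopped at its first visit to $d(Z)$ does not use $\ell(C^-)$. This proves $(*)$.

For (a), every agent is reachable from some source in $\mathcal F$. When a decision spends $s(C^+)$, the different, unspent source $z$ reaches it in $\mathcal F+P$. The path uses the entry $(z,b)$, the recorded tree path into $C^+$, a path to $d(C^+)$, and the unreleased link $\ell(C^+)$. Hence reachability from the unspent sources survives each decision.

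For (b), the maximal clusters contain all targets, and each of them except $Z^*$ has an unreleased link. Together with $(*)$, this gives the claim about tails. Applying the replacement argument to the final tree $T_x$ and the maximal clusters shows that every agent reaches $Z^*$, and hence $t^*$.

For (c), no child's link is released, so each target is the tail of exactly one link of $P$. Every agent reaches a child in $\mathcal G$. By $(*)$ and Lemma 3, it then reaches the unique unspent source, which reaches every agent by (a). ∎

It remains to show that a final decision occurs. Write $\mathcal K(\tau)$ for $\mathcal K$ after all events up to time $\tau$. By time $\tau_0=4n$, Phase 1 has ended and $A(u)\subseteq H_u$ for all $u$. From then until a final decision, the information listed in (F1) advances along every channel within one step.

**Lemma 5.** *Let $\tau\ge\tau_0$, and let $W$ be closed in $\mathcal K(\tau)$ with $|W|\le q$. Suppose that no final decision occurs by time $\tau+3q$. Then:*

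*(a) by time $\tau+2q$, each $u\in W$ has heard from every member of $W$ that reaches it in $\mathcal K(\tau)$;*

*(b) each closed SCC $Q\subseteq W$ of $\mathcal K(\tau)$ is decided during $(\tau,\tau+3q]$.*

*Proof.* We first show that all links inside a cluster $Z$ are open when $Z$ is decided. By induction, it suffices to consider $\ell(C)$ for a child $C$. Since $Z$ is strongly connected, an edge $(a,b)$ enters $C$ from $Z\setminus C$. It belongs to $\mathcal G$ by Lemma 2(d). The settled agent $a$ has heard from $b$, so a message has left $C$, necessarily through $\ell(C)$.

Consequently, the record of $Z$ reaches $d(Z)$ within $|Z|$ steps. Every link of $\mathcal K(\tau)$ with tail in $W$ was ordered by a cluster inside $W$, so it is open by time $\tau+q$. Another $q$ steps give (a).

All members of $Q$ are then settled. By time $\tau+3q$, the smallest target of $Q$ knows this. It also has in one class the endpoints of each edge of $\mathcal G$ inside $Q$, and likewise each set $C\cup\{s(C)\}$ for a cluster $C\subsetneq Q$. Its class therefore contains $Q$. Until $Q$ is decided, that class cannot be larger than the SCC $Q$. Hence line 5 of Phase 2 applies. ∎

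**Proposition 2.** *A final decision occurs by time $28n$.*

*Proof.* The *basin* of a closed SCC $Q$ is the set of agents that reach no other closed SCC. A basin is closed, all its members reach $Q$, and different basins are disjoint.

Set $\tau_j=\tau_0+12(2^j-1)$. We show that, if no final decision occurs by time $\tau_j$, every basin of $\mathcal K(\tau_j)$ has at least $2^j$ members. Taking $n<2^j\le2n$ then proves the result. The case $j=0$ is trivial.

Let $q=2^{j+1}$, $\tau=\tau_j$ and $\tau'=\tau_{j+1}=\tau+6q$. Suppose that no final decision occurs by time $\tau'$, and that a closed SCC $Q'$ of $\mathcal K(\tau')$ has a basin $W$ with $|W|<q$. The set $W$ is also closed at all earlier times.

Let $Q\subseteq W$ be a closed SCC of $\mathcal K(\tau)$, with basin $W_Q$ at that time. A later link with tail in $W_Q$ is ordered by a closed SCC containing that tail, and hence containing $Q$. If it is ordered by time $\tau'$, both its endpoints therefore lie in $W$. Thus $W\cup W_Q$ is closed in $\mathcal K(\tau')$. All its members reach $Q'$, so $W_Q\subseteq W$. By the induction hypothesis, $W$ has room for only one such basin. Hence all of $W$ reaches a single $Q$ in $\mathcal K(\tau)$.

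Call $u$ *informed* if $W\subseteq H_u$. By Lemma 5(a), all of $Q$ is informed at time $\tau+2q$. Let $Y(\theta)\subseteq W$ be the set reachable from $Q$ through channels open at time $\theta$. For $\theta\ge\tau+2q$, if $Y(\theta)$ contains an uninformed agent, then one more member of $W$ becomes informed by time $\theta+1$. So all of $Y(\theta)$ is informed at some time $\theta\le\tau+3q$.

Take a closed SCC $C\subseteq W$ of $\mathcal K(\theta)$. It contains $Q$, and by Lemma 5(b) it is decided during $(\theta,\tau']$. Its leader is then informed. Indeed, either the leader belongs to $Y(\theta)$, or it heard from $Q$ through a channel leaving $Y(\theta)$ that was opened after $\theta$.

Hence $v(C)\notin W$. But $W$ is closed in $\mathcal K(\tau')$, so it contains $s(C)$ and therefore $v(C)$, a contradiction. ∎

**Theorem 1.** *Let $\mathcal G$ be weakly but not strongly connected. Under Assumptions 1–4, Algorithm 1 terminates with every agent holding the same solution to MCDAP. It opens at most $\alpha+\beta-1$ links, of which at most $\min\{\alpha,\beta\}-1$ lie outside the solution.*

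*Proof.* By Proposition 2 and Lemma 4, there is exactly one final decision, and there are $\beta$ childless clusters. Let $k$ be the number of non-exceptional clusters with children. Each spends a different source, so $|U|=\alpha-k$.

Suppose that the final decision is exceptional. By Proposition 1(c), $P$ is feasible and has $\beta\le\gamma$ edges, so it is optimal by Lemma 1. Here $|U|=1$, and the number of ordered links is $\beta+k=\alpha+\beta-1$.

Now suppose that it is not exceptional. Then $\beta+k-1$ links have been ordered, and $|P|=\beta-1$. The forest of Phase 4 exists by Proposition 1(a). Every ordered link ends at a source, and the forest enters only the $k$ spent sources, once each. It therefore uses at most $k\le\gamma-|U|$ links.

We also have $\gamma-|U|\le|P|$. If $\gamma=\beta$, this holds because $U$ is nonempty. If $\gamma=\alpha$, it holds because $P$ contains the $k$ distinct links $\ell(C^+)$. Thus the set $B$ exists.

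In $\mathcal F+B$, every agent is reachable from $U$, so at most $|U|$ SCCs have no entering edge. Every agent also reaches a target that is not the tail of a link in $B$: follow a path to $t^*$ in $\mathcal F+P$, stopping before its first link outside $B$. The number of such targets is

$$\beta-|B|=\beta-\gamma+|U|\le|U|.$$

Hence $\mathcal F+B$ has at most $|U|$ closed SCCs, and Lemma 1 gives $|N|\le|U|$.

Since skeleton edges represent paths of $\mathcal G$, the digraph $\mathcal G+(B\cup N)$ is strongly connected. Moreover, $|B\cup N|\le\gamma$, so the augmentation is optimal. The number of opened links is at most

$$(\beta+k-1)+(\alpha-k)=\alpha+\beta-1.$$

In both cases, the broadcast reaches every agent by strong connectivity. Subtracting $\gamma$ gives the bound on links outside the solution. ∎

Next, we bound the total cost.

**Theorem 2.** *Under the hypotheses of Theorem 1, all agents halt within $29n$ steps. Each channel carries $\mathcal O(n)$ words in total. With unit-cost table access, agent $u$ performs*

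$$\mathcal O\big(n(\delta_u+\alpha+\beta+\log n)\big)\subseteq\mathcal O(n^2)$$

*operations.*

*Proof.* The final broadcast takes at most $n$ steps, so Proposition 2 gives the time bound.

Phase 1 sends $\mathcal O(n)$ words per edge. In Phase 2, an agent stores at most $n$ tree edges, $n$ values of $\sigma$, $n$ pairs and $n$ settled agents. There are at most $\alpha+\beta$ records. Each agent is listed as a new member in at most one record, and each cluster is a child at most once. Thus all records together have $\mathcal O(n)$ words. Each stored item is sent at most once per channel, and the final message has $\mathcal O(n)$ words. This proves the bound per channel.

Agent $u$ is incident to at most $\delta_u+\alpha+\beta$ channels. Apart from merging classes, each word sent or received costs $\mathcal O(1)$ operations. The tests in lines 4 and 5 of Phase 2 use counters and the smallest settled target of each class. Relabeling the smaller class at each merge costs $\mathcal O(n\log n)$ in total.

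Finally, each of the at most $\alpha+\beta$ decisions needs only traversals of the records and of $T_x$, at cost $\mathcal O(n)$. The skeleton has $\mathcal O(n)$ edges, so computing $\mathcal E^*$ also costs $\mathcal O(n)$. ∎

We now show that the link bound cannot be lowered, even with synchrony. In a synchronous protocol, agents open links and send messages at the start of each numbered step, and receive messages at its end.

**Theorem 3.** *Consider a deterministic synchronous protocol that solves MCDAP on all weakly connected digraphs under Assumptions 1–3. For every $\alpha,\beta\ge1$, there is a weakly connected digraph with $\alpha$ sources and $\beta$ targets on which it opens at least $\alpha+\beta-1$ links.*

*Proof.* The case $\beta=1$ follows from Lemma 1, so let $\beta\ge2$. A *spider* consists of a center with an edge to the first agent of each of $\beta$ disjoint, nonempty directed paths, called *legs*. Fix the ID of the center and of each position in each leg, independently of the leg lengths. Reserve $\alpha-1$ further IDs.

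Every leg ends in a target, so some agent of every leg eventually opens a link. Sort the steps at which the legs first do so as $\theta_1\le\dots\le\theta_\beta$. The lexicographic order on $\mathbb N^\beta$ is a well-order, so we may choose a spider that minimizes this vector. Call a leg that attains $\theta_\beta$ the *last leg*, and put $L=\theta_{\beta-1}$.

Change the length of the last leg to $2^L$. We claim that this leg still opens no link before step $L$. Suppose that it first opens one at step $\theta<L$. No edge leaves a leg, so all agents outside it act as before through step $\theta$. Thus the first-link times of the other legs that were at most $\theta$ are unchanged, and the rest still exceed $\theta$. The new sorted vector has the additional entry $\theta$ and is lexicographically smaller, a contradiction. It follows that the other $\beta-1$ legs act as before through step $L$, and each opens a link by then.

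Now add $\alpha-1$ agents, each with a single edge to the tip $w$ of the last leg. The resulting digraph has $\alpha$ sources and $\beta$ targets. Let $X$ consist of $w$ and the new agents.

Measure distances ignoring edge directions. After $i$ steps, an agent knows only IDs within distance $2^i$. This follows by induction, because a message in step $i+1$ travels distance at most $2^i$. The same induction shows that agents at distance at least $2^i$ from $X$ have the same state after $i$ steps as they had without the new agents.

The other legs are at distance greater than $2^L$ from $X$. They therefore still open $\beta-1$ distinct links by step $L$, each with both endpoints in $\mathcal V\setminus X$.

No original edge enters $\mathcal V\setminus X$ or any new agent. The solution must contain a link entering each of these $\alpha$ disjoint sets. None of these links has both endpoints in $\mathcal V\setminus X$. Hence at least $(\beta-1)+\alpha$ links are opened. ∎

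**Corollary 1.** *Under Assumptions 1–4, the optimal worst-case number of links for deterministic protocols is exactly $\alpha+\beta-1$, with or without synchrony. Among such protocols that always meet this bound, the optimal worst-case number of steps is $\Theta(n)$.*

*Proof.* Theorems 1–3 give everything except the lower bound on steps. On a directed path, such a protocol opens only one link, which must go from the last agent to the first. Before that, the first agent's ID must travel along the path, which takes $n-2$ steps with unit delays. ∎

## IV. Illustrative Examples

Both examples use the digraph with sources $1,2,3$, targets $4,5,6$, and

$$\mathcal E=\{(1,4),(1,5),(1,6),(2,4),(2,5),(3,6)\}.$$

Here $\gamma=3$.

### A. A run of the protocol

The first clusters are $\{4\}$, $\{5\}$ and $\{6\}$. In one possible execution, they order $(4,1)$, $(5,2)$ and $(6,1)$. The set $Z=\{1,2,4,5,6\}$ then becomes a closed SCC with leader $4$.

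The leader chooses the entry $(3,6)$, spends source $1$, and releases $(4,1)$. It has heard from everyone, so the decision is final. Phase 4 has $P=\{(5,2),(6,1)\}$, $U=\{2,3\}$ and $B=\{(6,1)\}$. The completion $N=\{(5,2),(4,3)\}$ creates the cycle

$$3\to6\to1\to5\to2\to4\to3.$$

Four links have been opened, and three are kept.

### B. Simultaneous additions

When $\alpha,\beta>1$, the work [11] calls an edge $(t,s)$ from a target to a source *tight* if another source reaches $t$ and $s$ reaches another target. Its Proposition 2 asserts that $k$ tight edges with endpoints in distinct SCCs reduce $\gamma$ by $k$.

In our digraph, $(4,1)$ and $(5,2)$ meet these conditions. After both are added, however, $\{1,2,4,5\}$ and $\{3\}$ are s-SCCs. Every feasible augmentation containing both edges therefore has at least four edges. The protocol of [11] adds both when source $1$ selects target $4$ and source $2$ selects target $5$, which its rules permit. Our proofs do not use that proposition.

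## V. Conclusions

We gave a deterministic asynchronous protocol for MCDAP that opens at most $\alpha+\beta-1$ long-range links, takes $\mathcal O(n)$ steps, and performs $\mathcal O(n^2)$ operations per agent. When agents initially know only their neighbors, this link bound is optimal in the worst case among deterministic protocols, and the step bound is asymptotically optimal subject to it.

We do not claim that the operation count is optimal. Other open questions are how many links are needed with randomization or with a known bound on $n$, and whether $\mathcal O(n)$ steps suffice when each channel carries only a constant number of words per step.
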